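# The exact detection boundary for testing linearity in high-dimensional linear-directional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is regressed on a predictor that is uniform on a sphere of dimension $q\to\infty$. The errors are heteroskedastic, with unknown law and bounded conditional fourth moment. The linear model is tested against a local deviation $c_ng$ of unknown orientation, with $nc_n^2$ of order $q$. No smoothness, sparsity or index structure is imposed on $g$: it is orthogonal to affine functions, its kurtosis is bounded, and $c_ng\to0$ uniformly. For every such deviation, the threshold for consistent testing is obtained with its exact constant, as the value of a variational problem over positive semidefinite matrices. Below the threshold, the limiting maximin power is an explicit function of the quadratic part of $g$, and is approached by cycle statistics. Above it, a single test that does not depend on $g$ is consistent. That test is not claimed to be computationally efficient.

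**Keywords:** Detection threshold; Directional data; Goodness-of-fit test; Power envelope.

## 1 Introduction

Predictors on the sphere $\Omega_q=\{x\in\mathbb R^{q+1}:|x|=1\}$ with large $q$ arise when documents are represented by normalized word counts. García-Portugués et al. (2016) adapted the test of Härdle and Mammen (1993) to such predictors and derived its limit laws for fixed $q$. They then applied it to $n=8121$ news items with $q=1507$, and found no evidence against a linear model. To interpret such a finding, one has to know which nonlinearities can be detected in high dimension, with what power, and whether another test would see more than a kernel test.

The regression literature does not settle these questions. Minimax theory describes the hardest member of a smoothness class (Guerre and Lavergne, 2005; Ingster and Sapatinas, 2009). Work in diverging dimension establishes the validity and power of particular statistics (Tan and Zhu, 2022; Hu et al., 2026). For the related problem of uniformity on high-dimensional spheres, see Cutting et al. (2017) and Jiang and Pham (2025).

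Exact answers are available for signals with a fixed, finite-dimensional structure. Power envelopes for spiked matrices were found by Onatski et al. (2013, 2014) and El Alaoui et al. (2020), and were expressed through cycles by Banerjee and Ma (2018). Jagannath et al. (2020) obtained the threshold for a rank-one tensor, and Lin and Lu (2026) found a threshold of similar form for spherical random graphs. Single-index and multi-index regressions with a fixed link and a known response law were analyzed by Barbier et al. (2019), Aubin et al. (2018) and Mondelli and Montanari (2019). The closest result is the limiting mutual information for finite-rank tensors of Chen et al. (2022). The variational formula below is of their type, and the convexity argument behind it is borrowed from them.

This paper gives the exact threshold and power envelope for deviations with no prescribed rank, degree or link, and with an unspecified error law. It assumes a uniform design and uniformly small deviations of bounded kurtosis, which forces $n/q\to\infty$. The main new step is Lemma 2. It shows that data carrying $O(q)$ units of information about a rotation can only reveal a part of $g$ that has bounded degree and involves boundedly many directions.

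Section 2 defines the model and the threshold. Section 3 states the main theorem and constructs tests that attain it. Section 4 computes examples, and Section 5 returns to text mining. Appendix A proves the main results and Appendix B the technical lemmas.

## 2 Linear-directional regression in high dimension

Put $d=q+1$. The norms $\|\cdot\|_p$ and the inner product of functions refer to the uniform probability on $\Omega_q$. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. The operator norm of a matrix is $\|\cdot\|$.

The sample consists of $n$ independent copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon .$$
All distributions may depend on $n$. The constants $\sigma>0$ and $B\ge4$ are fixed.

**A1.** $X$ is uniform on $\Omega_q$, and $q=q_n\to\infty$.

**A2.** $\mathbb E[\varepsilon|X]=0$, $\mathbb E[\varepsilon^2|X]\le\sigma^2$, $\mathbb E[\varepsilon^4|X]\le B\sigma^4$ and $\mathbb E[\varepsilon^2]\ge\sigma^2/B$.

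The shape of a departure from linearity is a Borel function $g=g_n$ on $\Omega_q$.

**A3.** $g$ is orthogonal to the affine functions, $\|g\|_2=1$ and $\|g\|_4\le B$.

Write $g=\sum_{k\ge2}g_k$, where $g_k$ lies in the space of spherical harmonics of degree $k$. The dimension of that space is denoted by $N_k$. There are constants $a_{k,d}>0$ and unique symmetric traceless tensors $T_k\in(\mathbb R^d)^{\otimes k}$ such that
$$g_k(x)=a_{k,d}\langle T_k,x^{\otimes k}\rangle,\qquad |T_k|=\|g_k\|_2 .$$
The matrix $A=T_2$ plays a special role. It is given by
$$A=\mathbb E[g(X)D(X)],\qquad D(x)=\sqrt{d(d+2)/2}\,\big(xx^T-I/d\big).$$

For a matrix $M$ with $\|M\|\le1$, define
$$\varphi_g(M)=\sum_{k\ge2}\langle T_k,M^{\otimes k}T_k\rangle .$$
If $(Rg)(x)=g(R^Tx)$ denotes the rotation of $g$ by $R\in SO(d)$, then $\langle R_1g,R_2g\rangle=\varphi_g(R_1^TR_2)$. Thus $\varphi_g$ extends the rotational autocorrelation of $g$ to all contractions. The *threshold* of $g$ is
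$$\gamma^*(g)=\inf_Q\frac{J(Q)}{\varphi_g(Q)},\qquad J(Q)=-\log\det(I-Q)-\operatorname{tr}Q, \tag{1}$$
where $Q$ ranges over the nonzero positive semidefinite $d\times d$ matrices with $\|Q\|<1$.

## 3 Goodness-of-fit testing at the detection boundary

Let $\mathcal M$ be a nonempty set of affine functions, for example the full linear model or one with constrained coefficients. Consider
$$H_0:\ m\in\mathcal M\qquad\text{versus}\qquad H_1:\ m=m_0+c_nRg\ \text{ for some }m_0\in\mathcal M,\ R\in SO(d).$$

**A4.** $c_n>0$, $c_n\sup|g|\to0$ and $nc_n^2/(\sigma^2d)\to\gamma\in(0,\infty)$.

Assumption A4 implies $n/d\to\infty$. For uniformly bounded $g$, no further growth of $n$ is needed. For polynomials of degree $k$, it suffices that $n/d^{k+1}\to\infty$.

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The *maximin power* is
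$$\beta_n=\sup\Big\{\inf_{H_1}\mathbb E[t]\ :\ t\text{ is a randomized test with }\sup_{H_0}\mathbb E[t]\le\alpha\Big\},$$
where both hypotheses include every error law allowed by A2.

**Theorem 1 (Threshold and power envelope).** *Assume A1–A4.*

*i. If $\gamma<\liminf\gamma^*(g_n)$, then $\beta_n=\Phi(\tau_n-z_\alpha)+o(1)$, where $\tau_n\geq 0$ is bounded and*
$$\tau_n^2=-\frac12\log\det(I-2\gamma A\otimes A)=\sum_{k\ge2}\mu_k^2,\qquad \mu_k=\frac{(2\gamma)^{k/2}\operatorname{tr}(A^k)}{\sqrt{2k}} .$$

*ii. If $\gamma>\limsup\gamma^*(g_n)$, then $\beta_n\to1$.*

Harmonics of degree three or more therefore affect the location of the threshold, but contribute no power below it.

The upper bound in part i uses the level of the test at only one null distribution, with Gaussian errors. The least favorable alternatives are vanishing tilts of that distribution. When $m_0=0$ they are rotations of one another, so a rotation-invariant test obeys the bound at the single regression function $c_ng$. This covers the unweighted test of García-Portugués et al. (2016) for the full linear model fitted by least squares, with either local fit and any bandwidth, whenever it keeps its level.

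### 3.1 Cycle statistics

Fit an unconstrained affine function by least squares to $n_0=\lceil\sqrt{nd}\,\rceil=o(n)$ observations. Label the other observations $1,\dots,n_1$. Let $e_i$ be their residuals from that fit, and let $\hat\sigma^2$ be the mean of the $e_i^2$. For $k\ge2$, define
$$U_k=\frac1{\sqrt{2k}}\Big(\frac{2}{n_1d\,\hat\sigma^2}\Big)^{k/2}\sum_{i_1,\dots,i_k\text{ distinct}}e_{i_1}\cdots e_{i_k}\operatorname{tr}\{D(X_{i_1})\cdots D(X_{i_k})\}.$$

**Theorem 2 (Limit distribution of the cycles).** *Assume A1–A4, fix $K\ge2$ and put $\bar\sigma^2=\mathbb E[\varepsilon^2]$. Along any sequence of distributions in $H_1$,*
$$\big(U_k-(\sigma/\bar\sigma)^k\mu_k\big)_{k=2}^K\xrightarrow{d}\mathcal N(0,I_{K-1}).$$
*Along any sequence in $H_0$, the same holds with every $\mu_k$ replaced by zero.*

Let $\tau_{(K)}^2=\sum_{k=2}^K\mu_k^2$, and reject when
$$\sum_{k=2}^K\mu_kU_k>z_\alpha\tau_{(K)} \tag{2}$$
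(or when $U_2>z_\alpha$, if $A=0$). Since $\bar\sigma\le\sigma$, this test has size $\alpha+o(1)$ and worst-case power $\Phi(\tau_{(K)}-z_\alpha)+o(1)$. Below the threshold, this approaches the envelope as $K$ grows. The weights depend only on $\gamma$ and the eigenvalues of $A$.

**Remark 1.** A kernel statistic $\sum_{i\ne j}L(X_i^TX_j)e_ie_j$ is a cycle of length two. Suppose that $m_0$ is known, the errors have constant variance $\sigma^2$, and $L$ is square integrable with eigenvalue $\lambda_k$ in degree $k$. The null variance is $2n(n-1)\sigma^4\sum_k\lambda_k^2N_k$, and the mean under $H_1$ is $n(n-1)c_n^2\sum_k\lambda_k\|g_k\|_2^2$. By the Cauchy–Schwarz inequality, the standardized shift is at most
$$\frac{nc_n^2}{\sigma^2}\Big(\sum_k\frac{\|g_k\|_2^4}{2N_k}\Big)^{1/2}=\mu_2+o(1)$$
for every kernel and bandwidth. It stays bounded even above the threshold. Below the threshold, $U_2$ attains the envelope if and only if $\|A\|\to0$, because $\mu_4^2\ge2\gamma^4\|A\|^8$ and
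$$\mu_k^2\le\gamma^2(2\gamma\|A\|^2)^{k-2}. \tag{3}$$

### 3.2 An omnibus test

A *template* is a finite list $(S_2,\dots,S_K)$, where $S_k$ is a symmetric tensor of order $k$ on some $\mathbb R^r$ with rational entries. Enumerate the templates once and for all. Pad the tensors of the $j$th template with zeros to $\mathbb R^d$, and let $f_j$ be the function on $\Omega_q$ whose tensors are their traceless parts. Set $f_j=0$ if $r>d$.

**Algorithm 1.** Given an integer $j_n$, put $a=\sqrt{d/n_1}$ and $\chi(u)=\max(1+u,1/2)$.

i. Compute the residuals $e_1,\dots,e_{n_1}$ of Section 3.1.

ii. For $j\le j_n$, with $dR$ the Haar probability on $SO(d)$, compute
$$\Lambda_j=\log\int\prod_{i=1}^{n_1}\chi\big(a\,e_i\,(Rf_j)(X_i)\big)\,dR .$$

iii. Reject $H_0$ if $\max_{j\le j_n}\Lambda_j\ge d\,(d/n)^{1/4}+\sqrt d$.

Products of this form are familiar from testing by betting (Waudby-Smith and Ramdas, 2024).

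**Theorem 3 (Adaptation to every deviation).** *Assume A1–A2 and $n/d\to\infty$. There is a sequence $j_n\to\infty$, not depending on $g$ or $c_n$, for which Algorithm 1 has the following properties. Its rejection probability tends to zero uniformly over $H_0$. It tends to one uniformly over $H_1$ for every sequence $(g_n,c_n)$ that satisfies A3–A4 and $\gamma>\limsup\gamma^*(g_n)$.*

Not knowing the shape of the deviation therefore costs nothing in the threshold. No efficient method for evaluating the integrals is claimed.

## 4 Examples

For scalars write $J(t)=-\log(1-t)-t$, and let $\gamma_k=\inf_{0<t<1}J(t)/t^k$. These are the squared rank-one thresholds of Jagannath et al. (2020). In particular $\gamma_2=1/2$, $\gamma_3\approx1.456$, $\gamma_4\approx1.976$ and $\gamma_k\to\infty$.

**Proposition 1 (Values of the threshold).** *Let $g$ have unit norm and be orthogonal to the affine functions.*

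*i. It holds that*
$$2\|A\|^2\le\frac1{\gamma^*(g)}\le\sup_{0<t<1}\frac{\sum_k\|g_k\|_2^2\,t^k}{J(t)}\le2 .$$

*ii. The first inequality is an equality if $g=g_2$.*

*iii. The second is an equality up to $o(1)$, as $d\to\infty$, if $g$ is a function of one projection $u^Tx$.*

*iv. If $g$ is proportional to $x_1\cdots x_k$, then $\gamma^*(g)=k\gamma_k$.*

Under A1–A4, no deviation of any shape can thus be detected consistently when $\gamma<1/2$. In that range $\tau_n^2\le J(2\gamma)/2$, and single-index quadratics attain both bounds asymptotically. Among deviations with the same norms $\|g_k\|_2$, single-index ones have asymptotically the lowest threshold. For odd deviations $A=0$, so the maximin power jumps from $\alpha$ to one, at a threshold of at least $\gamma_3$.

## 5 Implications for text mining

Word-count vectors are not uniform, and $n/d$ is only about $5.4$ in the application of García-Portugués et al. (2016). The following figures therefore only indicate orders of magnitude.

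With $n=8121$ and $d=1508$, the value $\gamma=1/2$ corresponds to a nonlinear component whose variance is $9.3\%$ of the error variance. For a component of $5\%$, the limiting formula bounds the maximin power at level $0.05$ by about $0.10$, whatever its shape. Greater power against such a component requires information about its orientation, for instance that it involves only a few words. Nonuniform designs, bounded $n/d$ and the critical case $\gamma=\lim\gamma^*(g_n)$ are not treated here.

## Appendix A. Proofs of the main results

Take $\sigma=1$; rescaling the responses rescales the templates, which remain dense. Write $c=c_n$. Let $\varphi_g^K$ be the sum of the terms of $\varphi_g$ with $k\le K$. On contractions, $\varphi_g^K$ is bounded by one, is $K$-Lipschitz in operator norm, and is invariant under transposition. For polynomials of bounded degree on $\Omega_q$ and fixed $p\ge2$, the $L^p$ and $L^2$ norms are equivalent uniformly in $q$ (Beckner, 1992).

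*The preliminary fit.* Let $b$ be $m_0$ minus the fitted affine function, where $m_0=m$ under $H_0$. The vector $(1,\sqrt dX)$ is isotropic and sub-Gaussian, and $n_0/d\to\infty$. Its empirical second moment matrix therefore tends to the identity in operator norm (Vershynin, 2018). The mean of $(1,\sqrt dX_i)(Y_i-m_0(X_i))$ over the $n_0$ observations is centered by A3, and has expected squared norm $O(d/n_0)$. Hence $\|b\|_2\to0$ in probability, uniformly under both hypotheses. The proofs of Theorems 2 and 3 condition on $b$ and treat it as a deterministic sequence with $\|b\|_2\to0$.

*Gaussian channels.* Let $R_*$ be Haar distributed. Suppose that $s(R_*)$ is observed in standard Gaussian white noise, where $s$ is a continuous map into a Hilbert space and $\langle s(R),s(R')\rangle=\kappa(R^TR')$. The relative entropy of the data with respect to pure noise is
$$F(\kappa)=\mathbb E\log\int\exp\{\kappa(R_*^TR)+Z(R)-\kappa(I)/2\}\,dR,$$
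where $Z$ is a centered Gaussian process with covariance $\kappa(R^TR')$. By invariance, the law of the logarithm given $R_*$ does not depend on $R_*$. Adding kernels corresponds to observing independent channels, and does not decrease $F$.

Let $R_1,R_2$ be independent draws from the posterior, put $S=R_1^TR_2$, and write $\mathbb E_\kappa$ for the resulting expectation. The pair $(R_1,R_2)$ has the law of $(R_*,R_1)$. The mutual information between $R_*$ and the data is $\kappa(I)/2-F(\kappa)$. Data processing therefore gives
$$\mathrm{KL}(\text{law of }S\,\|\,\text{Haar})\le\kappa(I)/2. \tag{4}$$

### Proof of Theorem 1

Part ii follows from Theorem 3. In part i, Proposition 1 gives $\limsup2\gamma\|A\|^2<1$. By (3), the series $\sum\mu_k^2$ converges uniformly in large $n$. Its sum is the stated log-determinant because $\operatorname{tr}A=0$. Passing to a subsequence, suppose that every $\mu_k$ converges and that $\tau_n\to\tau$. The limits are still denoted by $\mu_k$ and $\tau_{(K)}$.

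Multiplying test (2) by a factor $1-o(1)$ makes its size at most $\alpha$. Letting $K\to\infty$ gives $\liminf\beta_n\ge\Phi(\tau-z_\alpha)$. The reverse inequality takes five steps.

*Least favorable laws.* Subtract a fixed $m_0\in\mathcal M$ from the responses. Under $\mathbb P_0$, let $Y$ be standard normal and independent of $X$. Put
$$y_n=(c\sup|g|)^{-1/2},\qquad \varrho=\mathbb E_0[Y^21_{\{|Y|\le y_n\}}]\to1,\qquad \vartheta(y)=y1_{\{|y|\le y_n\}}/\varrho .$$
Let $\mathbb P_R$ have density $1+c\,\vartheta(y)(Rg)(x)$ with respect to $\mathbb P_0$. For large $n$ this density lies in $[1/2,3/2]$. The regression function is $cRg$, and the even conditional moments of $Y$ are unchanged, so A2 holds for large $n$.

Let $\mathbb P_1$ be the Haar mixture over $R$ of the laws of i.i.d. samples from $\mathbb P_R$. For $\ell$ observations, let $L_\ell$ be its likelihood ratio with respect to $\mathbb P_0$, and put $\mathcal D_\ell=\mathbb E_1\log L_\ell$.

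*The relative entropy is $o(d)$.* Choose $\epsilon>0$ with $(1+2\epsilon)\gamma\le\gamma^*(g_n)$ for large $n$, and put $n'=\lfloor(1+\epsilon)n\rfloor$. For a probability $\nu$ on $SO(d)$, let $h=\int Rg\,d\nu$ and $u=c\,\vartheta(Y)h(X)$. Under $\mathbb P_{R_*}$,
$$\mathbb Eu=c^2\langle R_*g,h\rangle/\varrho,\qquad \mathbb Eu^2=c^2\|h\|_2^2/\varrho,\qquad \mathbb E|u|^3=O(c^3).$$
Since $\log(1+u)\le u-u^2/2+|u|^3$, Lemma 6 and Lemma 5.i give
$$\mathcal D_{n'}\le F(n'c^2\varphi_g)+o(d)=o(d). \tag{5}$$

*Posterior draws are nearly orthogonal.* Let $\bar g_\ell$ and $C_\ell$ be the posterior mean and covariance operator of $Rg$ given $\ell$ observations. The predictive density of one new observation is $p_1=1+c\,\vartheta(y)\bar g_\ell(x)$. That of two new observations is
$$p_2=p_1\otimes p_1+c^2\vartheta(y)\vartheta(y')C_\ell(x,x').$$
Put $\Delta_\ell=\mathcal D_{\ell+1}-\mathcal D_\ell$. The chain rule gives $\Delta_\ell=\mathbb E_1\mathrm{KL}(p_1\|1)$ and $\Delta_{\ell+1}-\Delta_\ell=\mathbb E_1\mathrm{KL}(p_2\|p_1\otimes p_1)$. All these densities are at most $9/4$, and $\mathrm{KL}(p\|p')\ge\frac12\int(p-p')^2/\max(p,p')$. Therefore
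$$\Delta_\ell\ge\frac{c^2}5\,\mathbb E_1\|\bar g_\ell\|_2^2,\qquad \Delta_{\ell+1}-\Delta_\ell\ge\frac{c^4}5\,\mathbb E_1|C_\ell|^2 .$$

Let $n''=\lfloor(n+n')/2\rfloor$. As $\Delta_\ell$ is nondecreasing, (5) gives $\Delta_{n''}=o(d/n)=o(c^2)$. Some $\ell\in[n,n'')$ then has $\Delta_{\ell+1}-\Delta_\ell=o(c^2/n)$. For this $\ell$, both $\mathbb E_1\|\bar g_\ell\|_2^2$ and $\mathbb E_1|C_\ell|^2$ tend to zero. Hence the posterior mean of $Rg\otimes Rg$ tends to zero in mean square. By Jensen's inequality, the same is true given only $n$ observations.

Let $S=R_1^TR_2$ for two posterior draws given $n$ observations, and let $g'$ be $g_2$ or $g-g_2$. Then $\mathbb E_1\varphi_{g'}(S)^2$ is the expected squared norm of the posterior mean of $Rg'\otimes Rg'$. This is an orthogonal projection of the previous posterior mean, so it also tends to zero. Consequently, there are $\eta_n\to0$ such that
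$$\mathcal G_n=\{R:|\varphi_{g_2}(R)|\le\eta_n,\ |\varphi_{g-g_2}(R)|\le\eta_n\} \tag{6}$$
and $E_n=\{\mathbb P_1(S\in\mathcal G_n\,|\,\text{data})\ge1-\eta_n\}$ satisfy $\mathbb P_1(E_n)\to1$.

*Second moment.* Let $L^R$ be the likelihood ratio of $n$ observations from $\mathbb P_R$. By the definition of $E_n$,
$$(1-\eta_n)L_n^21_{E_n}\le\iint1_{\mathcal G_n}(R_1^TR_2)\,L^{R_1}L^{R_2}\,dR_1dR_2 .$$
Moreover, $\mathbb E_0[L^{R_1}L^{R_2}]=(1+c^2\varphi_g(R_1^TR_2)/\varrho)^n$. Lemma 1.iii yields $\limsup\mathbb E_0[L_n^21_{E_n}]\le e^{\tau^2}$.

*Conclusion.* The last step is the conditioning argument of Janson (1995). Let $U=(U_2,\dots,U_K)$, let $\xi$ be a standard normal vector, and put
$$w(u)=\exp\Big(\sum_{k=2}^K\mu_ku_k-\tau_{(K)}^2/2\Big),\qquad w_M=\min(w,M).$$
Theorem 2, applied under $\mathbb P_0$ and under the $\mathbb P_R$, gives
$$\limsup\mathbb E_0\big(L_n1_{E_n}-w_M(U)\big)^2\le e^{\tau^2}-2\mathbb E[w(\xi)w_M(\xi)]+\mathbb E[w_M(\xi)^2].$$
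As $M\to\infty$, the right side tends to $e^{\tau^2}-e^{\tau_{(K)}^2}$.

Let $t$ be a test with $\mathbb E_0t\le\alpha+o(1)$. For every $y>0$,
$$\mathbb E_0[t\,w_M(U)]\le y\alpha+\mathbb E(w(\xi)-y)_++o(1).$$
By the Neyman–Pearson lemma, the infimum over $y$ of the first two terms is $\Phi(\tau_{(K)}-z_\alpha)$. Since $\mathbb E_1t=\mathbb E_0[tL_n1_{E_n}]+o(1)$,
$$\limsup\mathbb E_1t\le\Phi(\tau_{(K)}-z_\alpha)+\big(e^{\tau^2}-e^{\tau_{(K)}^2}\big)^{1/2}.$$
The worst-case power of $t$ is at most $\mathbb E_1t$. Letting $K\to\infty$ completes the proof. ∎

### Proof of Theorem 2

Under $H_1$, replace $g$ by its true rotation, which leaves the $\mu_k$ unchanged. Under $H_0$, read $g=0$ below. Let $\mathcal H$ be the space of symmetric traceless matrices, which has dimension $N_2$. The map $H\mapsto\langle H,D(\cdot)\rangle$ is an isometry onto the harmonics of degree two.

Since $e_i=\varepsilon_i+cg(X_i)+b(X_i)$, one can write $e_iD(X_i)=cA+W_i$ with $W_i$ centered. By A2, A4 and the equivalence of norms,
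$$\mathbb E\langle H,W_i\rangle^4\le C|H|^4\qquad(H\in\mathcal H). \tag{7}$$
Let $v(x)=\mathbb E[e_i^2|X_i=x]$ and $\bar v=\mathbb Ev(X)$. Then $\|v\|_2=O(1)$, $\bar v-\bar\sigma^2\to0$, and $\hat\sigma^2-\bar v\to0$ in probability.

*The covariance is nearly scalar.* Let $\Sigma$ be the covariance operator of $W_i$. It is bounded by (7). Up to an operator of Hilbert–Schmidt norm at most $c^2$, the difference $\Sigma-\bar vI$ equals $\mathbb E[(v(X)-\bar v)D(X)\otimes D(X)]$. With $X'$ an independent copy of $X$, the squared norm of the latter is
$$\mathbb E\big[(v(X)-\bar v)(v(X')-\bar v)\langle D(X),D(X')\rangle^2\big].$$
The eigenvalues $\lambda_k$ of the invariant kernel $\langle D(x),D(x')\rangle^2$ satisfy
$$\sum_k\lambda_k^2N_k=\mathbb E\langle D(X),D(X')\rangle^4=O(N_2^2).$$
Hence $\sup_{k\ge1}|\lambda_k|=O(N_2/\sqrt d)$. As $\bar v$ is bounded away from zero,
$$|\Sigma^{1/2}-\bar v^{1/2}I|^2\le|\Sigma-\bar vI|^2/\bar v=o(N_2). \tag{8}$$

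*Expansion.* Let $\Gamma_k$ be the form in Lemma 8. Then
$$\hat\sigma^kU_k=n_1^{-k/2}\sum_{\text{distinct}}\Gamma_k(cA+W_{i_1},\dots,cA+W_{i_k}).$$
The term containing only copies of $cA$ is $\mu_k+o(1)$. By Lemma 8.iii, a term with $0<j<k$ copies has $L^2$ norm $O((n_1c^2)^{j/2}d^{-(j+1)/2})=O(d^{-1/2})$. It remains to treat
$$V_k=n_1^{-k/2}\sum_{\text{distinct}}\Gamma_k(W_{i_1},\dots,W_{i_k}).$$

*Gaussian replacement.* This step follows Mossel et al. (2010). By (7), $\mathbb E(y+\langle H,W_i\rangle)^4\le(y^2+C'|H|^2)^2$ for real $y$. Induction on the number of vectors, with Minkowski's inequality, shows that a multilinear polynomial of degree at most $K$ in the $W_i$ has $L^4$ norm at most a constant times the Euclidean norm of its coefficients. This remains true if some $W_i$ are replaced by $\Sigma^{1/2}G_i$, with $G_i$ independent standard Gaussian vectors in $\mathcal H$.

Each $V_k$ is affine in $W_i$, and the coefficients involving $W_i$ have norm $O(n_1^{-1/2})$. By Taylor's formula, replacing the vectors one at a time changes the expectation of a function of $(V_k)_{k\le K}$ with three bounded derivatives by $O(n_1^{-1/2})$ in total.

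The tensor $\Gamma_k$ is rotation invariant and $\mathcal H$ is irreducible. By Schur's lemma, applying an operator $M$ to one argument of $\Gamma_k$ gives a tensor of norm $|\Gamma_k||M|/\sqrt{N_2}$. By (8), $\Sigma^{1/2}G_i$ can therefore be replaced by $\bar v^{1/2}G_i$ at a cost $o(1)$ in $L^2$.

The resulting variable is, up to $o(1)$ in $L^2$, $\bar v^{k/2}$ times the multiple Wiener integral of $\Gamma_k$ with respect to $n_1^{-1/2}\sum_iG_i$. By Lemma 8.i–ii, the variances of these integrals tend to one and all nontrivial contractions of their symmetrized kernels tend to zero. Integrals of distinct orders with these properties converge jointly to independent standard normals (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Dividing by $\hat\sigma^k$ finishes the proof. ∎

### Proof of Theorem 3

*Size.* Suppose that $H_0$ holds and $\|b\|_2\le1$. The variable $u=ae_i(Rf_j)(X_i)$ is centered, because $Rf_j$ is orthogonal to $b$. Since $\chi(u)\le1+u+4|u|^3$,
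$$\mathbb Ee^{\Lambda_j}\le\exp(C_jn_1a^3)=\exp(C_j\,a\,d),$$
where $C_j$ does not depend on $n$ or on the null distribution. Let $j_n\le d$ be the largest integer such that $C_ja\le(d/n)^{1/4}$ for all $j\le j_n$. Then $j_n\to\infty$, and Markov's inequality bounds the size by $de^{-\sqrt d}+o(1)$.

*Choice of a template.* It suffices to show that every sequence of alternatives has a subsequence along which the power tends to one. Take $\delta$, $K$ and $Q$ from Lemma 7, and fix a small $\epsilon\in(0,1)$. Take $P$ from Lemma 2.ii with $C=(\sqrt\gamma+1)^2$. Choose it with fixed rank $r$ and with range containing that of $Q$.

As $H_1$ is rotation invariant, this range may be taken to be $\mathbb R^r$. Along a subsequence, the tensors $P^{\otimes k}T_k$, $k\le K$, converge. Some fixed template, with index $j$, therefore satisfies eventually
$$\sum_{k=2}^K|S_k-\sqrt\gamma\,P^{\otimes k}T_k|^2\le\epsilon^2 .$$

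Taking traceless parts changes $S_k$ by $O(d^{-1/2})$. To see this, identify symmetric tensors with homogeneous polynomials under the Fischer inner product, for which the Laplacian $\nabla^2$ is adjoint to multiplication by $|x|^2$. Their commutator is at least $2d$. The projection of a polynomial $p$ onto the multiples of $|x|^2$ thus has norm at most $(2d)^{-1/2}$ times that of $\nabla^2p$. For a template, $\nabla^2p$ does not depend on $d$.

Write $f=f_j$. Uniformly over rotations $S$ and contractions $M$, for large $n$,
$$\frac ca\langle g,Sf\rangle=\gamma\varphi_g^K(SP)+O(\epsilon),\qquad \varphi_f(M)=\gamma\varphi_g^K(PMP)+O(\epsilon). \tag{9}$$
The implied constants depend only on $\gamma$.

*Mean of the statistic.* Let $R_*$ be the true rotation. For a probability $\nu$ on $SO(d)$, put $h=\int Rf\,d\nu$ and $u=ae_ih(X_i)$. Uniformly in $\nu$,
$$\mathbb Eu=ac\langle R_*g,h\rangle,\qquad \mathbb Eu^2\le a^2\big(\|h\|_2^2+\|cR_*g+b\|_4^2\,\|f\|_4^2\big),\qquad \mathbb E|u|^3=O(a^3).$$
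Here $\|cR_*g+b\|_4\to0$. The function $\chi$ is convex, and $\log\chi(u)\ge u-u^2/2-|u|^3$. Lemma 6 thus applies with $\mu(R)=(c/a)\langle R_*g,Rf\rangle$, and gives
$$\mathbb E\Lambda_j\ge\mathbb E\log\int\exp\{d\mu(R)+\sqrt d\,Z_f(R)-d\|f\|_2^2/2\}\,dR-o(d).$$
Jensen's inequality under the posterior of the channel $d\varphi_f$ bounds the right side below by
$$F(d\varphi_f)+d\,\mathbb E_{d\varphi_f}\Big[\frac ca\langle g,Sf\rangle-\varphi_f(S)\Big]-o(d).$$
The expectation is $O(\epsilon)$ by (4), (9) and Lemma 2.ii. By Lemma 5.ii, (9) and $PQP=Q$, the first term is at least $d(\delta/2-O(\epsilon))$. For $\epsilon$ small enough, $\mathbb E\Lambda_j\ge\delta d/4$ eventually.

*Concentration.* Deleting the $i$th factor changes $\Lambda_j$ by at most $2a|e_i|\int|(Rf)(X_i)|\,d\nu$, where $\nu$ depends only on the other observations. The Efron–Stein inequality gives $\operatorname{Var}\Lambda_j=O(n_1a^2)=O(d)$. The critical value is $o(d)$ and $j\le j_n$ eventually, so the power tends to one. ∎

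### Proof of Proposition 1

For positive semidefinite $Q$, every term of $\varphi_g(Q)$ is nonnegative. Let $u$ be a unit eigenvector of $A$ whose eigenvalue has the largest modulus. Taking $Q=tuu^T$ and $t\to0$ gives the first inequality of i. The other two follow from $\varphi_g(Q)\le\sum_k\|g_k\|_2^2\|Q\|^k$ and $J(Q)\ge J(\|Q\|)\ge\|Q\|^2/2$.

Part ii follows from $\operatorname{tr}(AQAQ)\le\|A\|^2|Q|^2$ and $J(Q)\ge|Q|^2/2$.

In iii, $T_k$ is fixed by the rotations that fix the unit vector $u$. Lemma 1.ii gives $\langle T_k,u^{\otimes k}\rangle^2=\|g_k\|_2^2+o(1)$ for each $k$. Take $Q=tuu^T$, and use $t^k/J(t)\le1/\gamma_k\to0$ to discard large $k$.

In iv, regard $T_k$ as a $d\times d^{k-1}$ matrix. Then $T_kT_k^T=P/k$, where $P$ projects onto the first $k$ coordinates. The arithmetic–geometric mean inequality, in an eigenbasis of $Q$, gives
$$\varphi_g(Q)\le\operatorname{tr}(Q^kT_kT_k^T)\le\operatorname{tr}(Q^k)/k\le J(Q)/(k\gamma_k).$$
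(This is the Marcus–Minc bound for permanents.) The matrices $Q=tP$ show that the constant is sharp. ∎

## Appendix B. Technical lemmas

For a pairing $\pi$ of $2j$ indices, let $\delta_\pi$ be the corresponding product of Kronecker deltas. The $SO(d)$-invariant tensors of order less than $d$ vanish if the order is odd, and are spanned by the $\delta_\pi$ if it is $2j$. The eigenvalues of the Gram matrix of the $\delta_\pi$ are $\prod_{(i,l)\in\lambda}(d+2l-i-1)$, where $\lambda$ ranges over the partitions of $j$ and $(i,l)$ is the box in row $i$ and column $l$ (Collins and Matsumoto, 2009). They are all at least $(d-j)^j$. Since $\int R^{\otimes2j}dR$ is the orthogonal projection onto the invariant tensors, every tensor $V$ of order $2j<d$ satisfies
$$\int\langle V,R^{\otimes2j}V\rangle\,dR=\Big|\int R^{\otimes2j}V\,dR\Big|^2\le(d-j)^{-j}\sum_\pi\langle V,\delta_\pi\rangle^2. \tag{10}$$

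**Lemma 1 (Haar moments).** *Let $g$ have unit norm and be orthogonal to the affine functions.*

*i. For every even $p\geq 2$, $\int\varphi_{g-g_2}(R)^p\,dR\le(9p/d)^{3p/2}$.*

*ii. Let $P$ be an orthogonal projection of fixed rank $r$, and let $O$ be Haar distributed on the rotations that fix its range pointwise. For fixed $k$, $|\mathbb E\,O^{\otimes k}T_k-P^{\otimes k}T_k|\to0$ uniformly in $g$ and $P$.*

*iii. Suppose that $\tilde\gamma_n\to\gamma$, $\eta_n\to0$ and $\limsup2\gamma\|A\|^2<1$. With $\mathcal G_n$ as in (6),*
$$\int_{\mathcal G_n}e^{\tilde\gamma_nd\varphi_g(R)}\,dR\le e^{\tau_n^2}+o(1).$$

*Proof of i.* By Minkowski's inequality, it suffices to treat $\phi(R)=\langle T,R^{\otimes k}T\rangle$ for one unit symmetric traceless tensor of order $k\ge3$. As $|\phi|\le1$, assume $9p\le d$.

Apply (10) to $V=T^{\otimes p'}$ with $p'$ even. A pairing that joins two indices of the same copy of $T$ contributes zero. Any other contributes at most one, by repeated use of the Cauchy–Schwarz inequality. There are at most $j^j$ pairings of $2j$ indices, so
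$$\int\phi^{p'}dR\le(kp'/d)^{kp'/2}\qquad\text{if }kp'<d. \tag{11}$$
If $k\le3p$, take $p'=2\lceil3p/(2k)\rceil$. Then $p'\le p$ and $3p\le kp'<9p$, which proves the claim. If $k>3p$, Schur orthogonality gives $\int\phi^p\le\int\phi^2=1/N_k\le1/N_{3p}$. By (11) in degree $3p$ with $p'=2$, this is at most $(6p/d)^{3p}$.

*Proof of ii.* Expand the tensor power of $O=P+O(I-P)$. For large $d$, terms with an odd number of factors $O(I-P)$ have mean zero. Consider a term with $2j\ge2$ such factors. As $T_k$ is traceless, contracting a pair of its indices with $I-P$ is the same as contracting it with $-P$. Contracting $j$ pairs thus gives a tensor of norm at most $r^{j/2}$. By (10) in dimension $d-r$, the mean of the term has squared norm at most $(jr)^j/(d-r-j)^j$, which tends to zero.

*Proof of iii.* Fix a small $\delta>0$. Apply Hölder's inequality to $\varphi_g=\varphi_{g_2}+\varphi_{g-g_2}$, with exponents $1+\delta$ and $1+1/\delta$. By part i, $d|\varphi_{g-g_2}|^{2/3}$ is uniformly sub-exponential. On $\mathcal G_n$, $d|\varphi_{g-g_2}|$ is at most $\eta_n^{1/3}$ times this variable. The second Hölder factor is therefore at most $1+o(1)$.

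For the first factor, put $s=(1+\delta)\tilde\gamma_n$, and let $p_0$ be the largest even integer not exceeding $\delta d$. On $\mathcal G_n$, the exponential $e^{sd\varphi_{g_2}}$ differs uniformly by $o(1)$ from its Taylor polynomial of degree $p_0$. That polynomial is positive on the whole real line.

Let $\Xi=\operatorname{tr}(AGAG^T)$, where $G$ has independent standard normal entries. Wick's formula gives $\mathbb E\Xi^p=\sum_\pi\langle A^{\otimes p},\delta_\pi\rangle^2\ge0$. By (10), $\int(d\varphi_{g_2})^p\,dR\le(1-\delta)^{-p}\mathbb E\Xi^p$ for $p\le p_0$. Hence
$$\int_{\mathcal G_n}e^{sd\varphi_{g_2}}dR\le\mathbb Ee^{s\Xi/(1-\delta)}+o(1)=\det\Big(I-\frac{2s}{1-\delta}A\otimes A\Big)^{-1/2}+o(1).$$
The last determinant term is at least one, and by (3) it is equicontinuous in $s/(1-\delta)$ near $\gamma$. Let $\delta\to0$. ∎

The next proof uses three known inequalities. First, for probabilities $\nu,\nu'$ and an event $E$,
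$$\nu(E)\le\frac{\mathrm{KL}(\nu\|\nu')+\log2}{\log(1/\nu'(E))}. \tag{12}$$
Second, consider a function on $SO(d)$ that is $L$-Lipschitz for $|\cdot|$. It deviates from its mean by more than $t$ with Haar probability at most $2e^{-c_0(d-2)t^2/L^2}$, where $c_0>0$ is universal (Meckes, 2019, Chapter 5).

Third, let $S$ be a random rotation, let $R$ be Haar distributed, and let $P_1,P_2,\dots$ project onto mutually orthogonal subspaces. Then
$$\sum_i\mathrm{KL}(\text{law of }SP_i\,\|\,\text{law of }RP_i)\le2\,\mathrm{KL}(\text{law of }S\,\|\,\text{Haar}). \tag{13}$$
This is the entropy form of the Brascamp–Lieb inequality on $SO(d)$ of Barthe et al. (2011).

**Lemma 2 (Reduction to bounded degree and rank).** *Fix $C,\epsilon>0$ and assume A3. Let $S=R_1^TR_2$, where $R_1,R_2$ are conditionally i.i.d. given some data and $\mathrm{KL}(\text{law of }S\,\|\,\text{Haar})\le Cd$. The following hold for large $d$, uniformly in $g$ and in the law of $S$.*

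*i. There is $K=K(B,C,\epsilon)$ such that $\mathbb E\varphi_g(S)\le\mathbb E\varphi_g^K(S)+\epsilon$.*

*ii. For each $K$, there is a subspace of dimension $r=r(K,C,\epsilon)$, not depending on the law of $S$, with the following property. If $P$ is an orthogonal projection of bounded rank whose range contains this subspace, then*
$$\mathbb E|\varphi_g^K(S)-\varphi_g^K(SP)|+\mathbb E|\varphi_g^K(SP)-\varphi_g^K(PSP)|\le\epsilon .$$

*Proof of i.* Put $t=1-1/K$ and $h=\sum_k(1-t^k)g_k$. This is $g$ minus its Poisson integral at radius $t$, so $\|h\|_4\le2B$. Each $\mathbb E\varphi_{g_k}(S)=\mathbb E\|\mathbb E[R_1g_k|\text{data}]\|_2^2$ is nonnegative, and $1-t^k\ge1/2$ for $k>K$. Hence
$$\mathbb E\varphi_g(S)-\mathbb E\varphi_g^K(S)\le4\,\mathbb E\varphi_h(S).$$

The right side is controlled by restricting $h$ to great circles. For orthonormal pairs $(x,y)$ and $(x',y')$, put
$$\Psi=\frac1{2\pi}\int_0^{2\pi}h(x\cos\theta+y\sin\theta)\,h(x'\cos\theta+y'\sin\theta)\,d\theta .$$
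Under $\nu$, let $(x,y)$ be uniform and independent of $S$, and let $(x',y')=(Sx,Sy)$. Then $\mathbb E_\nu\Psi=\mathbb E\varphi_h(S)$ and $\mathbb E_\nu\Psi^2\le\|h\|_4^4\le16B^4$.

Under $\nu'$, let the two pairs be independent and uniform. Split a Haar distributed basis into $\lfloor d/2\rfloor$ pairs and average (13). This gives $\mathrm{KL}(\nu\|\nu')\le2Cd/\lfloor d/2\rfloor\le6C$, which is bounded in $d$.

Let $\mathsf P_k$ be the Gegenbauer polynomial of $\Omega_q$, normalized by $\mathsf P_k(1)=1$. The Funk–Hecke formula gives
$$\mathbb E_{\nu'}\Psi^2=\frac1{2\pi}\int_0^{2\pi}\Big(\sum_k(1-t^k)^2\|g_k\|_2^2\,\mathsf P_k(\cos\theta)\Big)^2d\theta .$$
Laplace's formula states that $\mathsf P_k(\cos\theta)=\mathbb E(\cos\theta+\mathrm i\,\xi\sin\theta)^k$, where $\xi$ is a coordinate of a uniform point on $\Omega_{q-1}$. As $\mathbb P(\xi^2>1/2)\le2/q$,
$$|\mathsf P_k(\cos\theta)|\le2/q+e^{-k\sin^2\theta/4}.$$
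The sum inside the square has modulus at most one, and $1-t^k\le\min(1,k/K)$. It follows that $\mathbb E_{\nu'}\Psi^2\le2/q+C_0K^{-1/2}$, with $C_0$ universal.

By Chebyshev's inequality and (12), $\nu(|\Psi|>\epsilon/8)$ is arbitrarily small when $K$ and $q$ are large. Then
$$\mathbb E_\nu\Psi\le\epsilon/8+4B^2\,\nu(|\Psi|>\epsilon/8)^{1/2}\le\epsilon/4 .$$

*Proof of ii.* Regard $T_k$ as a $d\times d^{k-1}$ matrix. The matrix $\sum_{k\le K}T_kT_k^T$ has trace at most one. Take the span of its $r$ leading eigenvectors; the remaining eigenvalues are at most $1/r$. If the rotations $O,O'$ fix the range of $P$ pointwise, telescoping gives
$$|O^{\otimes k}T_k-O'^{\otimes k}T_k|\le k\,|(O-O')T_k|\le k\,|O-O'|/\sqrt r .$$

Fix a rotation $R$ and $M\in\{I,P\}$. The function $O\mapsto\varphi_g^K(MRO)$ is then $K^2/\sqrt r$-Lipschitz. By Lemma 1.ii, its mean is $\varphi_g^K(MRP)+o(1)$. If $R$ is Haar distributed and independent of $O$, then $RO$ is Haar distributed and $ROP=RP$. Concentration in $O$ therefore gives, for large $d$,
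$$\text{Haar}\big\{|\varphi_g^K(MR)-\varphi_g^K(MRP)|>\epsilon/4\big\}\le2e^{-c_1dr\epsilon^2/K^4},$$
where $c_1>0$ is universal.

The case $M=I$ controls the first difference in the statement. The case $M=P$, applied to $R^T$, controls the second. For $r$ large, (12) shows that each exceptional set has probability at most $\epsilon/8$ under the law of $S$. Both differences are bounded by two, and the claim follows. ∎

For positive semidefinite $H$, let $\kappa_H(S)=d\operatorname{tr}(HS)$. This is the kernel of the signal $\sqrt d\,RH^{1/2}$. Put $\psi(H)=\frac12\{\operatorname{tr}H-\log\det(I+H)\}$. If $H=Q(I-Q)^{-1}$, then
$$2\psi(H)-\operatorname{tr}(HQ)=-J(Q). \tag{14}$$

**Lemma 3 (Comparison of channels).**

*i. For any two Gaussian channels,*
$$\tfrac12\mathbb E_{\kappa_0}[(\kappa_1-\kappa_0)(S)]\le F(\kappa_1)-F(\kappa_0)\le\tfrac12\mathbb E_{\kappa_1}[(\kappa_1-\kappa_0)(S)].$$

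*ii. If $H$ has rank at most $r$, then $0\le F(\kappa_H)-d\psi(H)\le r(r+1)\|H\|/2$.*

*Proof of i.* Let $\kappa=t_0\kappa_0+t_1\kappa_1$, with signals $s_0,s_1$. The standard derivative formulas for Gaussian channels (Guo et al., 2005; Payaró and Palomar, 2009) are
$$\partial_{t_i}F=\tfrac12\mathbb E\big|\mathbb E[s_i|\text{data}]\big|^2=\tfrac12\mathbb E_\kappa\kappa_i(S),\qquad \partial_{t_i}\partial_{t_j}F=\tfrac12\mathbb E\big|\operatorname{Cov}(s_i,s_j|\text{data})\big|^2. \tag{15}$$
They extend to bounded Hilbert-valued signals by finite-dimensional approximation.

Let $\tilde s_i$ be $s_i$ minus its posterior mean. Twice the Hessian is the Gram matrix of the random variables $\langle\tilde s_i(R_1),\tilde s_i(R_2)\rangle$. Thus $F$ is convex in $(t_0,t_1)$. The two claims are its tangent inequalities at $(1,0)$ and $(0,1)$.

*Proof of ii.* Restrict $H$ to an $r$-dimensional subspace containing its range. The data are then $\sqrt d\,VH^{1/2}+Z$, where $V$ is a uniform orthonormal $r$-frame. They have the same second moments as $GH^{1/2}+Z$, where $G$ is a standard Gaussian $d\times r$ matrix. Hence $F(\kappa_H)-d\psi(H)$ is the relative entropy of the first law with respect to the second.

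Couple the signals by $G=V(G^TG)^{1/2}$. By convexity, that relative entropy is at most
$$\tfrac12\|H\|\,\mathbb E|G-\sqrt d\,V|^2\le\tfrac12\|H\|\,\mathbb E|G^TG-dI|^2/d=r(r+1)\|H\|/2.\qquad∎$$

The next lemma is the usual perturbation argument for overlap concentration; see Lelarge and Miolane (2019) and Barbier (2021).

**Lemma 4 (Concentration of the overlap).** *Let $\kappa_0(I)=O(d)$, let $P$ be an orthogonal projection of fixed rank, and let $\epsilon>0$. There are kernels $\kappa'$ with $\kappa'(I)\le\epsilon d$ such that $\kappa=\kappa_0+\kappa'$ satisfies*
$$\mathbb E_\kappa|PSP-\bar Q|\to0,\qquad\text{where }\bar Q=\mathbb E_\kappa[PSP]\text{ and }0\preceq\bar Q\preceq P.$$

*Proof.* Let $\mathcal V$ consist of an orthonormal basis $(v_i)$ of the range of $P$ and the vectors $(v_i+v_j)/\sqrt2$, $i<j$. For each $v\in\mathcal V$, add the observation $W_v=a_v\sqrt d\,R_*v+Z_v$, with independent noise. Here $a_v\in[\eta,2\eta]$, and $\eta>0$ is fixed with $4\eta^2\,\#\mathcal V\le\epsilon$. It suffices to prove the convergence on average over $(a_v)$.

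Let $\bar R$ be the posterior mean of $RP$. Then $\bar Q=\mathbb E[\bar R^T\bar R]$, so $0\preceq\bar Q\preceq P$. Let $C_v$ be the posterior covariance of $Rv$. By (15), the derivative of $\mathbb E|\bar Rv|^2\in[0,1]$ with respect to $a_v^2d$ is $\mathbb E|C_v|^2$. The average of $\mathbb E|C_v|^2$ is therefore $O(1/d)$. Given the data, $v_i^TSv_j$ has variance at most $2\|C_{v_i}\|+\|C_{v_j}\|$. Hence $\mathbb E|PSP-\bar R^T\bar R|\to0$ on average.

By polarization, it remains to show that each $|\bar Rv|^2$ concentrates. Write $a=a_v$. Let $G(a)$ be $2a^2$ plus $d^{-1}$ times the log-likelihood ratio of all the data, with $R_*$ and the noise held fixed. This function is convex. The Gaussian Poincaré inequality, conditionally on $R_*$, gives $\operatorname{Var}G(a)=O(1/d)$.

Since $\langle W_v,\bar Rv\rangle=a\sqrt d+\mathbb E[\langle Z_v,R_*v\rangle|\text{data}]$, differentiation gives
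$$G'(a)=4a+a\langle R_*v,\bar Rv\rangle+d^{-1/2}\,\mathbb E[\langle Z_v,R_*v\rangle|\text{data}].$$
The last term has $L^2$ norm at most $d^{-1/2}$. The difference $\langle R_*v,\bar Rv\rangle-|\bar Rv|^2$ has second moment at most $\mathbb E\|C_v\|$.

Put $\bar G=\mathbb EG$. Convexity gives
$$\mathbb E|G'(a)-\bar G'(a)|\le O(d^{-1/2}/\delta)+\bar G'(a+\delta)-\bar G'(a-\delta).$$
Take $\delta=d^{-1/4}$. As $\bar G'$ is bounded on bounded intervals, the right side has average $O(d^{-1/4})$. Thus $|\bar Rv|^2$ concentrates on average. ∎

**Lemma 5 (The Gaussian threshold).**

*i. If $g$ satisfies A3 and the constant $\gamma$ is at most $\gamma^*(g)$ for large $d$, then $F(\gamma d\varphi_g)=o(d)$.*

*ii. Let $f$ have bounded degree and bounded norm, and be orthogonal to the affine functions. Let $Q\succeq0$ have bounded rank and $\|Q\|\le1-\delta$, with $\delta>0$ fixed. Then*
$$F(d\varphi_f)\ge\frac d2\{\varphi_f(Q)-J(Q)\}-o(d).$$

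*Proof of i.* Fix $\epsilon\in(0,1)$. Take $K$ and $P$ from Lemma 2 with $C=\gamma+1$. Then take $\kappa=\gamma d\varphi_g+\kappa'$ and $\bar Q$ from Lemma 4. Put $Q=(1-\epsilon/K)\bar Q$ and $H=Q(I-Q)^{-1}$, so that $\|H\|\le K/\epsilon$. By (4) and Lemmas 2 and 4,
$$\mathbb E_\kappa\varphi_g(S)\le\varphi_g^K(\bar Q)+2\epsilon+o(1)\le\varphi_g(Q)+3\epsilon+o(1).$$
Also, $\mathbb E_\kappa\kappa_H(S)=d\operatorname{tr}(H\bar Q)\ge d\operatorname{tr}(HQ)$. Lemma 3 and (14) now give
$$\begin{aligned}F(\gamma d\varphi_g)\le F(\kappa)&\le F(\kappa_H)+\tfrac12\mathbb E_\kappa[(\kappa-\kappa_H)(S)]\\&\le\frac d2\{\gamma\varphi_g(Q)-J(Q)+(3\gamma+1)\epsilon+o(1)\}.\end{aligned}$$
By (1), $\gamma\varphi_g(Q)\le J(Q)$. Since $F\ge0$ and $\epsilon$ is arbitrary, the claim follows.

*Proof of ii.* Put $H=Q(I-Q)^{-1}$. Lemma 3, applied to $\kappa_H$ and $(1+t)\kappa_H$ with $t=d^{-1/2}$, gives
$$\mathbb E_{\kappa_H}\kappa_H(S)\le\frac2t\{F(\kappa_{(1+t)H})-F(\kappa_H)\}=d\operatorname{tr}(HQ)+o(d).$$

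From the data $W=\sqrt d\,R_*H^{1/2}+Z$, form the estimator
$$\hat R=d^{-1/2}WH^{1/2}(I+H)^{-1}=R_*Q+d^{-1/2}Z(Q-Q^2)^{1/2}.$$
Let $T$ be the tensor of $f$ of order $k$. The posterior mean minimizes the squared error, so
$$\mathbb E\big|\mathbb E[R_*^{\otimes k}T|W]\big|^2\ge2\,\mathbb E\langle T,(R_*^T\hat R)^{\otimes k}T\rangle-\mathbb E\langle T,(\hat R^T\hat R)^{\otimes k}T\rangle .$$
The first expectation on the right equals $\langle T,Q^{\otimes k}T\rangle$, because every Wick pairing of two noise factors takes a trace of $T$. The second has the same value up to $o(1)$, because the rank is bounded and so $\hat R^T\hat R-Q\to0$ in every $L^p$.

Summing over $k$ gives $\mathbb E_{\kappa_H}\varphi_f(S)\ge\varphi_f(Q)-o(1)$. Now use the lower bound of Lemma 3.i with $\kappa_0=\kappa_H$ and $\kappa_1=d\varphi_f$, followed by Lemma 3.ii and (14). ∎

**Lemma 6 (Lindeberg replacement).** *Let $a\to0$ and $\ell a^2=O(d)$. Let $\|f\|_2$ and $\sup_R|\mu(R)|$ be bounded, and let $Z_f$ be a centered Gaussian process with covariance $\langle Rf,R'f\rangle$. Let $\zeta_1,\dots,\zeta_\ell$ be independent integrable random functions on $SO(d)$, bounded below by $1/2$. Suppose that, uniformly over $i$ and probabilities $\nu$,*
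$$\mathbb E\log\int\zeta_i\,d\nu\ge a^2\Big\{\int\mu\,d\nu-\frac12\Big\|\int Rf\,d\nu\Big\|_2^2\Big\}+o(a^2).$$
*Then*
$$\mathbb E\log\int\prod_i\zeta_i\,dR\ge\mathbb E\log\int\exp\{\ell a^2\mu+\sqrt\ell\,aZ_f-\ell a^2\|f\|_2^2/2\}\,dR+o(d).$$
*The statement also holds with both inequalities reversed.*

*Proof.* The Gaussian integrand is distributed as a product of $\ell$ independent copies of $e^u$, where $u=a^2\mu+aZ_f-a^2\|f\|_2^2/2$. Taylor's formula gives
$$\log\int e^u\,d\nu=\int u\,d\nu+\tfrac12\operatorname{Var}_\nu(u)+O\Big(\int|u|^3e^{|u|}\,d\nu\int e^{|u|}\,d\nu\Big).$$
Its expectation is $a^2\{\int\mu\,d\nu-\frac12\|\int Rf\,d\nu\|_2^2\}+O(a^3)$, uniformly in $\nu$.

Replace the $\zeta_i$ by the Gaussian factors one at a time. At each step, condition on the other factors and take $\nu$ proportional to their product. The total error is $o(\ell a^2)=o(d)$. ∎

**Lemma 7 (A witness of bounded rank).** *Assume A3 and $\gamma>\limsup\gamma^*(g_n)$. There are $\delta>0$, an integer $K$ and matrices $Q=Q_n\succeq0$ of bounded rank such that, for large $n$, $\|Q\|\le1-\delta$ and $\gamma\varphi_g^K(Q)-J(Q)\ge\delta$.*

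*Proof.* For some $\epsilon>0$ and all large $n$, there is $Q\ne0$ with $\gamma\varphi_g(Q)\ge(1+2\epsilon)J(Q)$. Recall that $J(Q)\ge|Q|^2/2$. If $|Q|>\epsilon/(2\gamma)$, then $\gamma\varphi_g(Q)-J(Q)$ exceeds a positive constant.

Otherwise, the bound $\varphi_g(Q)\le\|A\|^2|Q|^2+|Q|^3$ gives $2\gamma\|A\|^2\ge1+\epsilon$. In that case, replace $Q$ by $tuu^T$. Here $u$ is a unit eigenvector of $A$ whose eigenvalue has the largest modulus, and $t$ is fixed with $(1+\epsilon)t^2/2>J(t)$.

In both cases, $\gamma\varphi_g(Q)-J(Q)\ge\delta_0$ for a constant $\delta_0>0$. Then $J(Q)\le\gamma$, so $|Q|^2\le2\gamma$ and $\|Q\|\le1-e^{-\gamma-1}$. For a large fixed $K$, replacing $\varphi_g$ by $\varphi_g^K$ costs at most $\delta_0/4$. Setting the eigenvalues below $\delta_0/(4K\gamma)$ to zero costs at most another $\delta_0/4$, and leaves a matrix of bounded rank. ∎

**Lemma 8 (The cycle tensor).** *For fixed $k\ge2$, consider the form*
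$$\Gamma_k(H_1,\dots,H_k)=(2k)^{-1/2}(2/d)^{k/2}\operatorname{tr}(H_1\cdots H_k)$$
*on symmetric traceless matrices.*

*i. $|\Gamma_k|=O(1)$ and $\sum_\pi\langle\Gamma_k,\pi\Gamma_k\rangle\to1$, where $\pi$ ranges over the permutations of the arguments.*

*ii. If the arguments are split into two nonempty groups, the resulting matrix has operator norm $O(1/d)$.*

*iii. Setting $0<j<k$ of the arguments equal to $A$, where $|A|\le1$, leaves a form of norm $O(d^{-(j+1)/2})$.*

*Proof.* On all $d\times d$ matrices, the trace form is a tensor product of $k$ Kronecker deltas, one between each two consecutive arguments. Its norm is $d^{k/2}$. Restriction to a subspace does not increase any of the norms in the statement.

*Part ii.* A delta inside one group contributes a factor $\sqrt d$ to the operator norm. A delta between the groups contributes a factor one. At least two deltas are of the second kind.

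*Part iii.* The remaining form is $\operatorname{tr}(H_1A^{l_1}\cdots H_{k-j}A^{l_{k-j}})$, where some $l_i\ge1$. Its norm is $\prod_i|A^{l_i}|\le d^{(k-j-1)/2}$.

*Part i.* First restrict the trace form to symmetric matrices. Its sum over $\pi$ is $2^{-k}$ times a sum over all permutations and matrix transpositions of the arguments. Each term is $d$ raised to the number of loops formed by two pairings of the $2k$ indices. The pairings coincide for the $2k$ symmetries of the cycle, and otherwise form at most $k-1$ loops. The sum is therefore $2k(d/2)^k(1+O(1/d))$.

Finally, the component of the trace form along $I/\sqrt d$ in any one argument has norm $d^{(k-2)/2}$. Passing to traceless matrices thus does not change the limit. ∎
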